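# The Price of the Admissible Gap in Two-Sided Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how badly a platform must violate stability while it learns a stable matching from two-sided bandit feedback. Basu (2025) showed that, with $N$ users and $K\ge N$ arms, the number of unstable rounds can be held to $O(K\log T/\Delta_{\mathcal A}^2)$, where the admissible gap $\Delta_{\mathcal A}$ can be far larger than the minimum gap. We show that this rate has an unavoidable price. For $N\ge5$, every policy whose logarithmic regret is bounded in terms of $\Delta_{\mathcal A}$ plays, on some markets, $\Omega(K\log T/\Delta_{\mathcal A}^2)$ matchings in which both members of a blocking pair would gain almost the whole reward range. Keeping the cumulative size of the violations at $T^\alpha$, for $1/2\le\alpha\le1$, raises the gap dependence from $\Delta_{\mathcal A}^{-2}$ to $\Delta_{\mathcal A}^{-2/\alpha}$. A polynomial-time algorithm attains this frontier up to logarithms. Finally, no anytime policy that plays only weakly stable matchings has a logarithmic regret bound in terms of $\Delta_{\mathcal A}$. Such policies can instead attain the smallest margin of a stable matching as their gap, together with $\tilde O(\sqrt T)$ cumulative violation.

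## 1 Introduction

In bandit learning for matching markets, a platform repeatedly pairs users with arms while the agents discover their preferences from noisy rewards [2, 3]. The target is a stable matching, in which no user and arm both prefer each other to their partners. Progress is measured in two ways. *Binary stable regret* counts the unstable rounds [1]. *Instability regret* adds up how much a blocking pair stands to gain in each round [5]. The second measure matters because a pair with much to gain has a strong reason to leave the platform.

Each measure has its own algorithm. Running Gale-Shapley (GS) on upper confidence bounds gives $\tilde O(\sqrt T)$ instability regret on every market [5], but its logarithmic bounds depend on the minimum reward gap $\Delta_{\min}$ [3, 4]. Basu [1] plays a super-stable matching of the learned partial rank whenever one exists, and explores by round robin otherwise. This replaces $\Delta_{\min}$ by the admissible gap $\Delta_{\mathcal A}$. That paper identifies round-robin exploration as the component to be refined.

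One might expect a refined rule to keep the admissible gap while exploring only nearly stable matchings. Both losses vanish on every stable matching, and in an ordinary bandit UCB controls the number and the size of mistakes at once. We prove that no such rule exists.

The obstruction is a market with two robust stable matchings, one favouring each side. Between them lie matchings that are nearly stable, but whose exact stability depends on a difference too small to learn. Each robust matching is threatened by a few pairs, and every matching that samples one of these pairs is blocked by a wide margin. The platform must therefore choose between many negligible violations and fewer very large ones.

We make three contributions.

**A tight frontier between the two regrets:** For a fixed market size, instability regret $T^\alpha$ forces binary regret $\Omega(\Delta_{\mathcal A}^{-2/\alpha})$, and a budgeted version of Basu's algorithm matches this up to logarithms (Theorem 3.1, Corollary 5.3). In particular, $\sqrt T$ instability costs $\Delta_{\mathcal A}^{-4}$. Round robin is worst-case optimal up to a constant even if only the almost maximally blocked rounds are counted (Theorem 5.5).

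**The dependence on market size:** For a known horizon, we determine up to a logarithm the least instability at which all markets with $\Delta_{\mathcal A}\ge\Delta$ can be learned (Theorem 5.4). It is not monotone in $T$. For small $\Delta$ it passes through $K/\Delta^2$, then $N/\Delta^2$, then $K^{1/3}T^{2/3}$, and returns to $K/\Delta^2$.

**The limit of weakly stable play:** Basu motivates super-stability by the weakness of GS on partial ranks. We turn this into an impossibility theorem for all anytime policies that run GS on a completion of the learned rank (Theorem 5.6). The admissible gap is the *largest* margin of a stable matching. We show that weakly stable play can attain the *smallest* margin, together with $\tilde O(\sqrt T)$ instability (Theorem 4.1). Hence the trade-off in the gap exponent disappears when the stable matching is unique.

## 2 Problem Formulation

We use the centralized model of [1], with $N\le K$ and $K\ge2$. For a user-arm pair $e$ and an endpoint $v\in e$, let $\theta_v(e)\in[0,1]$ be the mean reward of $v$ from $e$. Let $\Theta$ be the set of markets in which each agent's means are distinct. We write $\theta_v(M)$ for the mean reward of $v$ in a matching $M$. An unmatched agent receives zero and prefers any partner.

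In round $t$ the platform plays a matching $M(t)$ and observes one reward from each matched agent. The noise is independent. It is 1-subgaussian in the upper bounds and standard Gaussian in the lower bounds.

**Definition 1 (Instability).** The instability of a matching is
$$I_\theta(M)=\max_{e\notin M}\ \min_{v\in e}\ \big(\theta_v(e)-\theta_v(M)\big)^+ .$$
The binary stable regret and the instability regret are
$$R_{0/1}(T)=\sum_{t\le T}\mathbf 1\{M(t)\notin \mathrm{Stable}(\theta)\},\qquad R_I(T)=\sum_{t\le T}I_\theta(M(t)).$$

The measure of [5] for markets without transfers is the least total subsidy that stabilizes $M$. It lies between $I_\theta(M)$ and $N I_\theta(M)$, so our lower bounds apply to it.

A policy is *anytime* if it does not depend on $T$. It is *uniformly good* if $\mathbb E R_{0/1}(T)=O(T^a)$ for every $a>0$ on every market.

### 2.1 Partial Rank and Stability Margin

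Let $n_e(t)$ be the number of plays of $e$ before round $t$. Put $r_e=\sqrt{6\log t/n_e(t)}$, with $r_e=\infty$ for an unplayed pair. Let $\mathrm{ucb}_v(e)$ and $\mathrm{lcb}_v(e)$ be the empirical mean $\hat\theta_v(e)$ plus and minus $r_e$. With $M$ in place of $e$, these symbols refer to the pair of $M$ at $v$. The *learned rank* places $e$ above $f$ at $v$ when $\mathrm{lcb}_v(e)>\mathrm{ucb}_v(f)$.

A matching is *super-stable* for a partial rank if every other pair has an endpoint that ranks its partner above that pair. It is *weakly stable* if there is no pair at which each endpoint is unmatched or ranks the pair above its partner [6]. Running GS on any completion gives a weakly stable matching. The *optimistic matching* is the output of GS on the upper confidence bounds, with ties broken arbitrarily.

A partial rank is *admissible* if it agrees with $\theta$ and has a super-stable matching. The admissible gap $\Delta_{\mathcal A}$ is the maximum, over admissible ranks, of the smallest reward difference in a comparison of that rank [1]. We write $\Theta_\Delta=\{\theta\in\Theta:\Delta_{\mathcal A}(\theta)\ge\Delta\}$.

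**Definition 2 (Margin and Fragile Gap).** The margin of a stable matching and the fragile gap of a market are
$$\Delta(M)=\min_{e\notin M}\max_{v\in e}\big(\theta_v(M)-\theta_v(e)\big),\qquad \Delta_{\mathcal F}=\min_{M\in\mathrm{Stable}(\theta)}\Delta(M).$$

**Lemma 2.1.** We have $\Delta_{\mathcal A}=\max_{M\in\mathrm{Stable}(\theta)}\Delta(M)$. Hence $\Delta_{\min}\le\Delta_{\mathcal F}\le\Delta_{\mathcal A}$, and the last two are equal when the stable matching is unique.

We use the following known results.

**Proposition 2.2.**

(a) A strict market has a stable matching [8], and all its stable matchings cover the same agents [9].

(b) In polynomial time, EXTENDED-GS returns a super-stable matching of a given partial rank or reports that none exists [1, 7]. Each user's partner in the output equals, or is ranked above, its partner in any other super-stable matching.

The last sentence comes from the correctness proof in [1]. The procedure never deletes a pair of a super-stable matching, and it gives each user the unique maximal arm left on its list.

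## 3 Budgeted Two-Sided Matching Bandit

Our first algorithm limits the round-robin exploration of [1] and falls back on optimism when the budget is spent.

> **Algorithm 1: Budgeted Exploration**
>
> Input: a nondecreasing budget $b(t)\ge0$. Set $\tau=0$. In round $t$:
>
> 1. If EXTENDED-GS finds a super-stable matching of the learned rank, play it.
> 2. Otherwise, if $\tau<b(t)$, match each user $i$ to arm $1+((i-1+\tau)\bmod K)$ and increase $\tau$ by one.
> 3. Otherwise, play the optimistic matching.

When $K\gg N$, it can be cheaper first to identify the $N$ arms that a stable matching uses. The second algorithm does this. It knows $T$ and a target gap $\Delta\le1$, and it uses $\log T$ in place of $\log t$ in its radii.

> **Algorithm 2: Exploration on the Matched Arms**
>
> Put $m_0=\lceil (T/K)^{2/3}\rceil$, $\beta=\sqrt{6\log T/m_0}$ and $m=\lfloor96\log T/\Delta^2\rfloor+1$.
>
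> 1. Play $Km_0$ rounds of round robin.
> 2. Play optimistic matchings until the current one, $M_0$, has at least $m$ samples on each of its pairs. Let $J$ be its set of arms.
> 3. Play $Nm$ rounds of round robin on $[N]\times J$.
> 4. Run EXTENDED-GS on $[N]\times J$. If it returns a matching $M_1$ with $I_{\hat\theta}(M_1)\le2\beta$ in the whole market, play $M_1$ until the end. Otherwise play $M_0$ until the end.

### 3.1 Regret Upper Bound

**Theorem 3.1 (Budgeted Regret Bound).** Let $q(t)=\lfloor96\log t/\Delta_{\mathcal A}^2\rfloor+1$. On every market, Algorithm 1 satisfies
$$\mathbb E R_I(T)\le b(T)+10\sqrt{NKT\log T}+13NK,$$
$$\mathbb E R_{0/1}(T)\le Kq(T)+\big|\{t\le T: b(t)<Kq(t)\}\big|+10NK .$$
If $b(t)=Bt^\alpha$ with $B>0$ and $1/2\le\alpha\le1$, the middle term of the second bound is $O\big((\ell\log(2+\ell))^{1/\alpha}\big)$, where $\ell=K/(B\Delta_{\mathcal A}^2)$.

**Theorem 3.2 (Known Horizon).** Let $T\ge NK$. On $\Theta_\Delta$, Algorithm 2 has $\mathbb E R_{0/1}(T)\le Km_0+N(K+1)m+4$. On every market it has
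$$\mathbb E R_I(T)=O\Big(\frac{N\log T}{\Delta^2}+K^{1/3}T^{2/3}\sqrt{\log T}\Big).$$

## 4 Weakly Stable Two-Sided Matching Bandit

Round robin plays matchings that the agents already know to be blocked. We now ask what is possible without doing so. Define the *width* of a matching by $w(M)=\max_{e\in M}r_e$.

**Definition 3 (Plausible Matching).** A matching $M$ covering all users is plausible if every pair $f\notin M$ has a matched endpoint $v$ with
$$\mathrm{ucb}_v(M)\ \ge\ \begin{cases}\mathrm{ucb}_v(f)&\text{if } r_f>w(M),\\ \mathrm{lcb}_v(f)&\text{if } r_f\le w(M).\end{cases}$$

Poorly known pairs are thus treated optimistically, while near-ties among better known pairs may be broken either way. The optimistic matching is always plausible.

> **Algorithm 3: Widest Plausible Matching**
>
> In round $t$, run EXTENDED-GS on the rank formed with radii $0.9\,r_e$. If it returns a matching, play it. Otherwise play a plausible matching of largest width.

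The second step may search over all matchings, so we do not claim a polynomial running time.

**Theorem 4.1 (Weakly Stable Regret Bound).** Every matching played by Algorithm 3 is weakly stable for the learned rank. On every market,
$$\mathbb E R_{0/1}(T)\le \frac{7350\,NK\log T}{\Delta_{\mathcal F}^2}+11NK,\qquad \mathbb E R_I(T)\le20\sqrt{NKT\log T}+14NK.$$

**Regret Comparison:** The table omits constants and additive $NK$ terms. The form of the first row follows from Lemma C.2. The last two rows are proved in Section 5.

| Policy | Binary regret | Worst-case instability regret |
|---|---|---|
| Optimistic GS [3, 4, 5] | $NK\log T/\Delta_{\min}^2$ | $\sqrt{NKT\log T}$ |
| Basu [1] | $K\log T/\Delta_{\mathcal A}^2$ | no bound given |
| Algorithm 1, $b(t)=t^\alpha$ | $K\log T/\Delta_{\mathcal A}^2+\tilde O((K/\Delta_{\mathcal A}^2)^{1/\alpha})$ | $T^\alpha+\sqrt{NKT\log T}$ |
| Algorithm 3 | $NK\log T/\Delta_{\mathcal F}^2$ | $\sqrt{NKT\log T}$ |
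| Any policy | $\Omega((N/\Delta_{\mathcal A}^2)^{1/\alpha})$ | if at most $T^\alpha$ |
| Weakly stable, anytime, uniformly good | $\Omega(\log T/\Delta_{\mathcal F}^2)$, even with $\Delta_{\mathcal A}\ge1/500$ | arbitrary |

## 5 Regret Lower Bound

Fix $5\le N\le K$ and $0<\delta\le\Delta\le1/14$, and put $h=1-3\Delta$. The users and arms numbered 1 to 4 form the *core*. It consists of two *blocks*: the agents numbered 1, 2 and the agents numbered 3, 4. For a sign $\sigma\in\{+,-\}$, assign the following means.

| Set | Pairs (user, arm) | User mean | Arm mean |
|---|---|---|---|
| $S_u$ | (1,3), (2,4), (3,1), (4,2) | $h+2\Delta$ | $2\Delta$ |
| $S_a$ | (1,4), (2,3), (3,2), (4,1) | $2\Delta$ | $h+2\Delta$ |
| $P$ | (1,1), (2,2), (3,3), (4,4) | $h$ | $h$ |
| $Q$ | (1,2), (2,1), (3,4), (4,3) | $h+\sigma\delta$ | $h+\sigma\delta$ |
| $D$ | $(k,k)$ for $5\le k\le N$ | $2\Delta$ | $2\Delta$ |

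All other means are fixed distinct numbers in $(0,\Delta)$. The pairs of $P\cup Q$ are exactly those inside a block, and we call them *inner*. Put $M_u=S_u\cup D$ and $M_a=S_a\cup D$. The *probes* are the pairs in
$$X=\{(k,1):5\le k\le N\},\qquad Y=\{(1,k):5\le k\le K\}.$$
Let $Z$ contain at most one probe from each of $X$ and $Y$. The market $\theta^\sigma_Z\in\Theta$ is obtained by raising both means of each pair of $Z$ to $3\Delta$.

**Lemma 5.1 (Structure of the Hard Markets).**

(a) If $Z\cap X=\emptyset$, then $M_u$ is stable with margin at least $\Delta$. Otherwise its instability is at least $\Delta$. The same holds for $M_a$ and $Y$.

(b) Every matching that contains a probe is blocked by an inner pair in which both agents gain at least $1-7\Delta$.

(c) No stable matching uses a pair of $Q$ when $\sigma=-$, or a pair of $P$ when $\sigma=+$.

(d) A matching that is stable in some $\theta^+_Z$ and in some $\theta^-_{Z'}$ is $M_u$ or $M_a$.

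The matching $P\cup D$ has instability at most $\delta$ throughout this family. But if $\delta$ is too small for the sign to be learned, only $M_u$ and $M_a$ can be relied on to be exactly stable. Choosing between them requires probes.

Let $R_{\rm sev}(T)$ count the *severe* rounds, those with $I_\theta(M(t))\ge1-7\Delta$. Note that $R_I\ge R_{\rm sev}/2$.

**Theorem 5.2 (Finite-Horizon Lower Bound).** Take any policy, possibly depending on $T$ and $\Delta$, and let $\rho=\sup_{\Theta_\Delta}\mathbb E R_{0/1}(T)$.

(a) $\displaystyle\sup_{\Theta_\Delta}\mathbb E R_{\rm sev}(T)\ge\frac{N-4}{18\Delta^2}\log\frac{T}{16\rho}$.

(b) If $\rho\le T/50$, then $\displaystyle\sup_{\Theta}\mathbb E R_I(T)\ge\min\Big\{\frac{T\Delta}4,\frac{K-4}{72\Delta^2}\Big\}$.

(c) If $\rho\le T/50$, $K\ge2N$ and $T\le NK/(12\Delta^2)$, then $\displaystyle\sup_{\Theta_\Delta}\mathbb E R_I(T)\ge\frac K{24\Delta^2}$.

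Since $\log(50/16)>1$, part (a) immediately gives the converse of Theorem 3.1.

**Corollary 5.3 (Frontier).** Suppose $\mathbb E R_I(T)\le b(T)$ on $\Theta_\Delta$. At every horizon with $b(T)<(N-4)/(36\Delta^2)$, some market in $\Theta_\Delta$ has $\mathbb E R_{0/1}(T)>T/50$. For $b(T)=BT^\alpha$, the worst-case binary regret on $\Theta_\Delta$ is therefore linear up to a horizon of order $(N/(B\Delta^2))^{1/\alpha}$.

For $K=O(N)$, the thresholds in Corollary 5.3 and Theorem 3.1 agree up to a logarithm. To treat all $K$, define the *price of the admissible gap* as
$$\mathcal P(T,\Delta)=\inf\Big\{\sup_\Theta\mathbb E R_I(T)\ :\ \text{policies with }\sup_{\Theta_\Delta}\mathbb E R_{0/1}(T)\le T/50\Big\}.$$

**Theorem 5.4 (Price of the Admissible Gap).** There are absolute constants $c,C>0$ with the following property. If $T\ge2$ and $CK\log T/\Delta^2\le T\le K/(N\Delta^4)$, then $c\Psi\le\mathcal P(T,\Delta)\le C\Psi\log T$ in both cases below:
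$$\Psi=\begin{cases}K/\Delta^2&\text{if } T\le NK/(12\Delta^2),\\[2pt] N/\Delta^2+\min\{K^{1/3}T^{2/3},\,K/\Delta^2\}&\text{if } T\ge CNK\log T/\Delta^2.\end{cases}$$

Beyond $T=K/(N\Delta^4)$, the cost $K/\Delta^2$ is absorbed by the usual $\sqrt{NKT}$ term.

The next theorem shows that the severe rounds persist as $T\to\infty$, however weak a dependence on $\Delta_{\mathcal A}$ one accepts.

**Theorem 5.5 (Severe Rounds Are Necessary).** Let a uniformly good policy satisfy
$$\Phi:=\sup_{\theta\in\Theta_\Delta}\limsup_{T\to\infty}\frac{\mathbb E R_{0/1}(T)}{\log T}<\infty.$$
Then on some market in $\Theta_\Delta$,
$$\liminf_{T\to\infty}\frac{\mathbb E R_{\rm sev}(T)}{\log T}\ge\frac{K-4}{18\Delta^2}.$$

For comparison, [1] bounds the coefficient for *all* unstable rounds by $96K/\Delta^2$.

**Theorem 5.6 (Weakly Stable Policies).** Let $N=K=5$ and $0<\delta\le1/500$. There is a market with $\Delta_{\mathcal A}\ge1/500$ and $\Delta_{\mathcal F}\ge\delta$ on which
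$$\liminf_{T\to\infty}\frac{\mathbb E R_{0/1}(T)}{\log T}\ge\frac1{256\,\delta^2}$$
for every anytime, uniformly good policy that always plays a weakly stable matching of the learned rank.

**Remarks on Lower Bound:**

⋄ **Nearly linear instability.** Suppose a policy has the guarantee of [1] up to a constant factor. Taking $\Delta^2$ of order $K\log T/T$ in Theorem 5.2(a) shows that its worst-case instability regret is $\Omega(T/\log T)$ for fixed $N$ and $K$.

⋄ **Robust extremes do not help.** In $\theta^\pm_\emptyset$, the matchings $M_u$ and $M_a$ are the user-optimal and arm-optimal stable matchings, and both have margin at least $\Delta$. The difficulty comes from the interior of the lattice of stable matchings.

## 6 Conclusion and Future Work

The admissible gap reduces the number of unstable rounds only at the cost of making some of them severe. We determined the rate of exchange and its dependence on market size. We also showed that weakly stable play attains the fragile gap but cannot attain the admissible gap.

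Three questions remain. Our frontier leaves logarithmic factors open, including a window of horizons near $NK/\Delta^2$. We have not shown that the factor $NK$ in Theorem 4.1 is necessary. Finally, we do not know whether the guarantees of that theorem can be met in polynomial time.

## A Related Work

**Stable Matching with Partial Preference:** Weak stability and super-stability are due to Irving [6]. The partial-order algorithm we use is Basu's adaptation [1] of Cseh and Juhos [7]. Margin and instability are cardinal analogues of the robustness and near-stability studied in [15].

**Bandit Learning in Matching Markets:** The closest works are [1], which supplies the admissible gap and the certification step, and [5], which supplies instability regret and its analysis by optimism. Algorithm 1 combines the two. The lower bound in [1] counts unstable rounds without regard to their size.

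The impossibility results of [3, 4] show that playing stable matchings of optimistic preferences can give linear regret against an agent's *best* stable partner. There the conflict comes from selecting one stable matching, whereas both of our losses accept any of them.

Later work treats identification in markets with a unique stable matching [11], an admissible gap for the optimal stable matching [12], and super-stable learning from comparisons [13]. The frontiers in [14] trade the regrets of different players in a serial dictatorship. To our knowledge, none of these works relates the number of violations to their size.

**Lower-Bound Techniques:** Our change-of-measure tools are standard [10, 18]. The need to play costly but informative actions is familiar from partial monitoring [16]. Arguing against whichever correct answer the policy favours follows [17]. The new ingredient is the market of Lemma 5.1.

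## B Proofs of Preliminary Section

*Proof of Lemma 2.1.* Let $M$ be stable. For each $e\notin M$, choose an endpoint attaining the inner maximum in $\Delta(M)$. That endpoint is matched and prefers its partner to $e$. The chosen comparisons form a partial rank that agrees with $\theta$, makes $M$ super-stable, and has smallest difference $\Delta(M)$. So $\Delta_{\mathcal A}\ge\Delta(M)$.

Conversely, take an admissible rank attaining $\Delta_{\mathcal A}$ and a super-stable matching $M$ of it. Every $e\notin M$ is rejected at some endpoint by a true comparison with difference at least $\Delta_{\mathcal A}$. So $M$ is stable and $\Delta(M)\ge\Delta_{\mathcal A}$. ∎

## C Proofs of Regret Upper Bounds

Let $\mathcal G_t$ be the event that, for each of the $2NK$ reward streams and each $1\le s<t$, the mean of the first $s$ samples has error at most $0.9\sqrt{6\log t/s}$.

**Lemma C.1.** $\sum_t\mathbb P(\mathcal G_t^c)\le10NK$.

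*Proof.* The event $\mathcal G_1$ is certain. For $t\ge2$, each stream and count fails with probability at most $2t^{-2.43}$, so $\mathbb P(\mathcal G_t^c)\le4NKt^{-1.43}$. Finally, $\sum_{t\ge2}t^{-1.43}\le1/0.43$. ∎

On $\mathcal G_t$, a matching certified with radii $r_e$ or $0.9r_e$ is stable.

**Lemma C.2.**

(a) On $\mathcal G_t$, every pair $f$ outside the optimistic matching $M$ has a matched endpoint $v$ with $\theta_v(f)\le\theta_v(M)+2w(M)$. For a plausible matching the same holds with $4w(M)$.

(b) For any sequence of nonempty matchings, at most $NK(1+6\log T/\epsilon^2)$ of the first $T$ rounds have width at least $\epsilon$. Moreover,
$$\sum_{t\le T}\min\{1,w(M(t))\}\le NK+2\sqrt{6NKT\log T}.$$

*Proof.* (a) For the optimistic matching, some matched endpoint satisfies
$$\theta_v(f)\le\mathrm{ucb}_v(f)\le\mathrm{ucb}_v(M)\le\theta_v(M)+2w(M).$$
For a plausible matching, the middle inequality holds up to an additional $2w(M)$.

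(b) Charge each round to the least sampled pair of its matching. At its $k$-th charge a pair has at least $k-1$ samples, so the width is at most $\sqrt{6\log T/(k-1)}$. This gives the first claim. A pair charged $c_e$ times contributes at most $1+2\sqrt{6c_e\log T}$ to the sum. Apply Cauchy-Schwarz with $\sum_ec_e=T$. ∎

*Proof of Theorem 3.1.* There are at most $b(T)+1$ round-robin rounds, each with instability at most one. On $\mathcal G_t$, a certified round costs nothing and an optimistic round costs at most $2\min\{1,w(M(t))\}$. Lemmas C.1 and C.2 give the bound on $R_I$.

Suppose $\mathcal G_t$ holds and $\tau\ge Kq(t)$. Then every radius is below $\Delta_{\mathcal A}/4$, so every comparison with difference at least $\Delta_{\mathcal A}$ is learned. By Lemma 2.1, a super-stable matching exists and step 1 applies. Hence at most $Kq(T)$ rounds use step 2 on their good event. A round that uses step 3 on its good event has $b(t)\le\tau<Kq(t)$. Lemma C.1 covers the remaining rounds.

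For $b(t)=Bt^\alpha$, put $u=t^\alpha$. Since $\Delta_{\mathcal A}\le1$ and $\log t\le2\log u$, the inequality $b(t)<Kq(t)$ implies $u<\ell(1+192\log u)$. This forces $u=O(\ell\log(2+\ell))$. ∎

*Proof of Theorem 3.2.* All intervals with at most $T$ samples contain their means, except with probability $4NK/T^2$. The exception adds at most $4NK/T\le4$ to either regret, so we work outside it. Lemma C.2(a) then applies with the radii of Algorithm 2.

After step 1 all radii are at most $\beta$. The matchings of step 2, including $M_0$, therefore have instability at most $2\beta$. Since $|I_{\hat\theta}-I_\theta|\le2\beta$, an accepted $M_1$ has instability at most $4\beta$. Thus $R_I\le Km_0+Nm+4\beta T$, which is the second claim.

Now let $M^*$ be a stable matching with margin at least $\Delta$. Step 2 lasts at most $NKm$ rounds and ends with $w(M_0)<\Delta/4$. Raise both means of each pair of $M_0$ by some $\epsilon\in(\Delta/2,\Delta)$ that creates no ties. In the resulting market, $M_0$ is stable by Lemma C.2(a), and $M^*$ is stable because $\epsilon<\Delta$. By Proposition 2.2(a), $M^*$ uses exactly the arms in $J$.

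After step 3 all radii on $[N]\times J$ are below $\Delta/4$, so $M^*$ is super-stable there. By Proposition 2.2(b), $M_1$ exists, is stable on $[N]\times J$, and is at least as good as $M^*$ for every user.

An arm outside $J$ is unmatched in the stable matching $M^*$, so every user prefers its $M^*$-partner to that arm. Therefore $M_1$ is stable in the whole market and passes the test in step 4. Only steps 1 to 3 contribute binary regret. ∎

*Proof of Theorem 4.1.* Whether the played matching $M$ is certified or plausible, every $f\notin M$ has a matched endpoint with $\mathrm{ucb}_v(M)\ge\mathrm{lcb}_v(f)$. Hence $M$ is weakly stable. The bound on $R_I$ follows from Lemmas C.1 and C.2.

Let $\eta$ be the largest width of a plausible matching in round $t$. We show that a matching is certified if $\mathcal G_t$ holds and $\eta<\Delta_{\mathcal F}/35$. Lemma C.1 and Lemma C.2(b), with $\epsilon=\Delta_{\mathcal F}/35$, then give the bound on $R_{0/1}$.

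Define $\lambda_v(e)=\theta_v(e)$ if $r_e\le\eta$, and $\lambda_v(e)=\mathrm{ucb}_v(e)$ otherwise. Then $\mathrm{lcb}\le\theta\le\lambda\le\mathrm{ucb}$. Let $M$ be the output of GS on $\lambda$, with any tie-breaking. Each $f\notin M$ has a matched endpoint $v$ with
$$\lambda_v(M)\ge\lambda_v(f).\tag{1}$$
If $w(M)>\eta$, then (1) makes $M$ plausible, contrary to the choice of $\eta$. So $w(M)\le\eta$, and $\lambda=\theta$ on $M$. Since $\lambda\ge\theta$, inequality (1) shows that $M$ is stable in $\theta$. Its margin is therefore at least $\Delta_{\mathcal F}$.

It remains to certify $M$ against each $f\notin M$. If $r_f>18\eta$, the endpoint in (1) satisfies
$$\theta_v(M)-1.8\eta\ \ge\ \hat\theta_v(f)+r_f-1.8\eta\ >\ \hat\theta_v(f)+0.9r_f.$$
The left side is at most the lower end of the narrowed interval of $v$'s partner, so the comparison is learned. If $r_f\le18\eta$, use the endpoint with difference at least $\Delta_{\mathcal F}>35\eta>1.8(\eta+r_f)$. Its two narrowed intervals are again disjoint. ∎

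## D Proof of Regret Lower Bounds

### D.1 Structure of the Hard Markets

*Proof of Lemma 5.1.* (a) In $M_u$, every core user has its first choice, by a difference of at least $\Delta$. Every other user receives $2\Delta$, and values all other arms below $\Delta$ unless it belongs to a raised probe of $X$.

In $M_a$, every core arm has its first choice, by a difference of at least $\Delta$. Every user receives $2\Delta$. A pair outside $M_a$ with a non-core arm is worth less than $\Delta$ to its user unless it is a raised probe of $Y$.

In both cases, such a raised probe gives each endpoint $3\Delta$ in place of at most $2\Delta$.

(b) Call a core agent *high* if it is matched by an inner pair, is a user matched by $S_u$, or is an arm matched by $S_a$. Any other core agent is *low* and receives at most $3\Delta$. A low user and a low arm in the same block form an inner blocking pair, with both gains at least $h-\delta-3\Delta\ge1-7\Delta$.

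We claim that such a block exists whenever some core user $i$ is not matched to a core arm. Suppose not. As $i$ is low, both arms of its block are high. Only one user of that block is available to them, so one of these arms is matched by $S_a$. Its partner is a low user of the other block, so both arms of that block are high too. Then all four core arms are matched to the three core users other than $i$, which is impossible.

A matching that contains a probe matches a core agent outside the core. Some core user then lacks a core arm, and (b) follows.

(c) Call the pairs of $Q$ inferior if $\sigma=-$, and those of $P$ inferior if $\sigma=+$. Suppose a stable matching contains an inferior pair $(i,j)$. Let $i'$ and $j'$ be the other user and arm of its block. The inner pairs $(i,j')$ and $(i',j)$ have the larger inner value. Since neither blocks, $j'$ is matched by $S_a$ and $i'$ by $S_u$. Their partners are a low user and a low arm of the other block, contradicting stability.

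(d) By the claim in (b), a stable matching matches the core within itself. It then contains $D$, because user $k$ and arm $k$ are each other's first choices outside the core. By (c), a matching that is stable for both signs has no inner pair. The two users of a block thus both use $S_u$ or both use $S_a$. If the blocks choose differently, the block whose users use $S_a$ contains low users and low arms. Only $M_u$ and $M_a$ remain. ∎

### D.2 Finite-Horizon Bounds

From now on, $n_e$ denotes the number of plays of $e$ in $T$ rounds, and $\theta(e)$ denotes the vector of its two means. The divergence decomposition [10] gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_\lambda)=\tfrac12\sum_e\mathbb E_\theta[n_e]\,\|\theta(e)-\lambda(e)\|^2.\tag{2}$$
Raising a probe contributes at most $9\Delta^2$ per play. Changing the sign contributes at most $16\delta^2$ per round that uses $Q$.

*Proof of Theorem 5.2.* Let $\mathbb P_Z$ be the law of the policy when the table is used with $\delta=0$ and the probes of $Z$ are raised. By (2), the laws under $\theta_Z^\pm$ converge to $\mathbb P_Z$ in total variation as $\delta\to0$. Expectations of play counts converge as well, and the stable sets of $\theta^\pm_Z$ do not depend on $\delta$.

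Let $T_u$ and $T_a$ count the plays of $M_u$ and $M_a$. Let $W$ count the rounds that contain a probe.

For $x\in X$, both markets $\theta^\pm_{\{x\}}$ lie in $\Theta_\Delta$. By Lemma 5.1(a) and (d), every matching other than $M_a$ is unstable in at least one of them. Passing to the limit gives $\mathbb E_{\{x\}}[T-T_a]\le2\rho$. Likewise $\mathbb E_{\{y\}}[T-T_u]\le2\rho$ for $y\in Y$. With $\mathcal E=\{T_a\ge T/2\}$, Markov's inequality yields
$$\mathbb P_{\{x\}}(\mathcal E^c)\le4\rho/T,\qquad \mathbb P_{\{y\}}(\mathcal E)\le4\rho/T.\tag{3}$$

(a) We may assume $16\rho<T$. Under $\mathbb P_\emptyset$, either $\mathcal E^c$ or $\mathcal E$ has probability at least $1/2$. Take $z\in X$ in the first case and $z\in Y$ in the second. Data processing, (3) and the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give
$$9\Delta^2\,\mathbb E_\emptyset[n_z]\ge\tfrac12\log\frac T{16\rho}.$$
There are at least $N-4$ such probes. They share an endpoint, so no round plays two of them. Hence
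$$\mathbb E_\emptyset W\ge\frac{N-4}{18\Delta^2}\log\frac T{16\rho}.$$
In $\theta^-_\emptyset\in\Theta_\Delta$ we have $R_{\rm sev}\ge W$ by Lemma 5.1(b). Let $\delta\to0$.

(b) Fix $x\in X$. If $\mathbb E_{\{x\}}W\ge(K-4)/(36\Delta^2)$, the claim follows from $R_I\ge W/2$ in $\theta^-_{\{x\}}$ as $\delta\to0$.

Otherwise some $y\in Y$ has $\mathbb E_{\{x\}}[n_y]\le1/(36\Delta^2)$, so $\mathrm{KL}(\mathbb P_{\{x\}},\mathbb P_{\{x,y\}})\le1/4$. By (3) and Pinsker's inequality,
$$\mathbb P_{\{x,y\}}(\mathcal E)\ge0.92-\sqrt{1/8}>1/2.$$
Each play of $M_a$ has instability at least $\Delta$ in $\theta^-_{\{x,y\}}$. For small $\delta$, that market has $\mathbb E R_I\ge T\Delta/4$.

(c) We use a second market $\theta$. Give each pair $(i,i)$ the user and arm means $(2\Delta,1)$. Give each pair $(j+1,j)$ with $j<N$ the means $(1,1-\Delta)$. All other means are distinct numbers in $(0,\Delta)$. Removing mutual first choices in the order $1,\dots,N$ shows that $M_0=\{(i,i):i\le N\}$ is the only stable matching. Its margin is at least $\Delta$.

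For $z=(i,k)$ with $k>N$, let $\theta_z$ raise the user's mean on $z$ to $3\Delta$. Then $z$ blocks $M_0$. Consider instead
$$\{(l,l):l<i\}\cup\{z\}\cup\{(l,l-1):i<l\le N\}.$$
Users after $i$ have their first choices. For $2\le l\le i$, arm $l-1$ rejects user $l$. Users up to $i$ reject all remaining pairs. Each of these differences is at least $\Delta$, so $\theta_z\in\Theta_\Delta$.

The event that $M_0$ is played at least $T/2$ times has probability at least $0.96$ under $\theta$ and at most $0.04$ under $\theta_z$. Pinsker's inequality and (2) give $4.5\Delta^2\,\mathbb E_\theta[n_z]\ge2(0.92)^2$. Hence $\mathbb E_\theta[n_z]\ge1/(3\Delta^2)$ for each of at least $NK/2$ pairs $z$.

Let $W'$ count the rounds that play two or more of these pairs. Then
$$\frac{NK}{6\Delta^2}\le T+N\,\mathbb E_\theta W',\qquad\text{so}\qquad \mathbb E_\theta W'\ge \frac{K}{12\Delta^2}.$$
Each such round leaves an arm $j<N$ unmatched. The pair $(j+1,j)$ then blocks with both gains at least $1-2\Delta\ge1/2$. ∎

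*Proof of Theorem 5.4.* For the lower bounds, Theorem 5.2(a) gives $\mathcal P\ge(N-4)/(36\Delta^2)\ge N/(180\Delta^2)$. This settles the first case when $K<2N$, and Theorem 5.2(c) settles it otherwise.

For the second case, put $\Delta'=\max\{\Delta,(K/T)^{1/3}\}$, which is at most $1/14$ for large $C$. Since $\Theta_{\Delta'}\subseteq\Theta_\Delta$, Theorem 5.2(b) applies with $\Delta'$. As $T\Delta'\ge K/\Delta'^2$, it gives a bound of order
$$K/\Delta'^2=\min\{K/\Delta^2,\,K^{1/3}T^{2/3}\}.$$

For the upper bounds, the range of $T$ implies $NK\le K/\Delta^2$ and $\sqrt{NKT}\le K/\Delta^2$. Run Algorithm 1 with the constant budget $b=Km$. On $\Theta_\Delta$, the set counted in Theorem 3.1 is empty, so the binary regret is at most $Km+10NK\le T/50$ for large $C$. The instability regret is $O(K\log T/\Delta^2)$ on every market.

In the second case, Algorithm 2 also has binary regret at most $T/50$ on $\Theta_\Delta$ for large $C$, by Theorem 3.2. The better of the two algorithms has instability regret $O(\Psi\log T)$. ∎

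### D.3 Asymptotic Bounds

Fix $x\in X$ and let $\theta=\theta^-_{\{x\}}\in\Theta_\Delta$. For $y\in Y$, let $\lambda_y=\theta^+_{\{x,y\}}$. Both $M_u$ and $M_a$ are blocked in $\lambda_y$, so by Lemma 5.1(d) the markets $\theta$ and $\lambda_y$ share no stable matching. By Lemma 5.1(c), every round that uses $Q$ is unstable in $\theta$.

*Proof of Theorem 5.5.* Choose $\delta\le\Delta$ with $16\delta^2\Phi\le1/2$. The Bretagnolle-Huber inequality [10] states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Apply it to the event that at least half of the rounds are unstable in $\theta$. With (2), this gives
$$9\Delta^2\,\mathbb E_\theta[n_y]+16\delta^2\,\mathbb E_\theta R_{0/1}\ \ge\ \log\frac{T}{4(\mathbb E_\theta R_{0/1}+\mathbb E_{\lambda_y}R_{0/1})}\ \ge\ (1-o(1))\log T.$$
Hence $\mathbb E_\theta[n_y]\ge(1-o(1))\log T/(18\Delta^2)$. Sum over the $K-4$ probes of $Y$, which share a user, and apply Lemma 5.1(b). ∎

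The last theorem needs a bound on probabilities instead of expectations.

**Lemma D.1.** Let $\mathcal E$ be an event of the first $T$ rounds on which $n_e\le s_e$ for every pair where two markets $\theta$ and $\lambda$ differ. Then
$$\mathbb P_\theta(\mathcal E)^2\le\mathbb P_\lambda(\mathcal E)\exp\Big(\sum_es_e\|\theta(e)-\lambda(e)\|^2\Big).$$

*Proof.* Draw all reward streams in advance. The event is determined by the policy's randomness, the unchanged streams, and the first $\lfloor s_e\rfloor$ samples of each changed pair. Let $L$ be the likelihood ratio of these variables. For Gaussian noise, $\mathbb E_\lambda L^2$ is at most the displayed exponential. Apply Cauchy-Schwarz to $\mathbb P_\theta(\mathcal E)=\mathbb E_\lambda[L\mathbf 1_{\mathcal E}]$. ∎

*Proof of Theorem 5.6.* Take $\Delta=1/500$, $x=(5,1)$ and $y=(1,5)$, with $\theta$ as above. In a stable matching of $\theta$, every reward lies in $\{2\Delta,h,h+2\Delta\}$. Each of these values differs from every other value in the market by at least $\delta$. So $\Delta_{\mathcal F}\ge\delta$.

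*Step 1: the inner pairs become known.* Fix an inner pair $f$, and let $\lambda$ raise both its means to $1$. Then $\|\theta(f)-\lambda(f)\|^2\le32\Delta^2$. Every stable matching of $\lambda$ contains $f$, since its endpoints are each other's first choices.

Let $\mathcal E_t$ be the event that $f$ is played at most $200\log t$ times in the first $t$ rounds. Uniform goodness and Markov's inequality give $\mathbb P_\lambda(\mathcal E_t)\le t^{-1+o(1)}$. By Lemma D.1,
$$\mathbb P_\theta(\mathcal E_t)^2\le t^{-1+6400\Delta^2+o(1)},$$
so $\mathbb P_\theta(\mathcal E_t)\le t^{-1/3}$ for large $t$.

The policy is anytime, so we may apply Borel-Cantelli along $t=2^k$. Combine this with Lemma C.1. Almost surely under $\theta$, there is a finite $t_0$ after which $\mathcal G_t$ holds and $n_f(t)\ge100\log t$ for all inner pairs.

*Step 2: the probe can then hardly be played.* Suppose $t>t_0$ and $y\in M(t)$. By Lemma 5.1(b), an inner pair blocks $M(t)$ with both gains at least $0.986$.

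If every pair of $M(t)$ had at least $100\log t$ samples, all radii involved would be at most $\sqrt{0.06}$. Since $4\sqrt{0.06}<0.986$, each matched endpoint would rank the blocking pair above its partner. This contradicts weak stability.

So $M(t)$ contains a pair with fewer than $100\log t$ samples. Up to round $T$, this happens at most $25(100\log T+1)$ times. Therefore $\mathbb P_\theta(n_y\le2600\log T)\to1$.

*Step 3: the sign must be learned instead.* Suppose $\mathbb E_\theta R_{0/1}(T)\le\log T/(256\delta^2)$ for arbitrarily large $T$. Let $\mathcal E$ be the event that $n_y\le2600\log T$ and at most $\log T/(128\delta^2)$ rounds are unstable in $\theta$. By Step 2 and Markov's inequality, $\mathbb P_\theta(\mathcal E)\ge1/3$ for all large such $T$.

On $\mathcal E$, each of the four pairs of $Q$ is played at most $\log T/(128\delta^2)$ times. The exponent in Lemma D.1 for $\lambda_y$ is therefore at most
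$$18\Delta^2\cdot2600\log T+4\cdot8\delta^2\cdot\frac{\log T}{128\delta^2}\ \le\ \tfrac12\log T.$$
Thus $\mathbb P_{\lambda_y}(\mathcal E)\ge T^{-1/2}/9$. For large $T$, at least half of the rounds on $\mathcal E$ are stable in $\theta$, and hence unstable in $\lambda_y$. The regret under $\lambda_y$ is then at least $\sqrt T/18$ for arbitrarily large $T$, which contradicts uniform goodness. ∎
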